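# The Price of Softmax: Sharp Range Laws for Dot-Product Set Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dot-product aggregation forms $c^n$ set features from $n$ branches of width $c$. The authors of DuMLP-Pin found that a softmax across the set is the best activation for a branch, but that several such branches make the output too small. We ask whether any choice of branches can avoid this while the features remain independent. For every order, number of softmax branches and number of features, we determine the largest range over which the features can vary independently, up to constants depending only on the order. When all branches use softmax and all features are required, this range is $\Theta(c^{-(n-1)^2})$, however many elements the set has. We also obtain sharp constants. The outputs of the two-softmax $s\times t$ block have volume radius $(e+o(1))/\min\{s,t\}$. At high order and prime-power width, asymptotically optimal blocks come from covering codes.

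## 1 Introduction

A permutation-invariant network must merge the features of $N$ elements into one set feature. DuMLP-Pin (Fei et al. 2022) does so by multiplying the outputs of $n$ permutation-equivariant branches and summing over the elements. Its decomposition theorems say how large $N$ must be for this to represent every invariant function.

Those theorems allow arbitrary real outputs. The networks that work best, however, normalize one or more branches by a softmax across the set. Fei et al. use two such branches in several experiments. In their study of higher orders they keep only one, because more would make the values too small.

It is not obvious that this smallness is intrinsic. Uniform softmax weights give the value $N^{1-n}$, but weights concentrated on one element give the value 1. We therefore ask: **how large can the features of a softmax block be if they must vary independently?**

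Our contributions are the following.

- We determine the range of any prescribed number of features, for all orders and all numbers of softmax branches (Theorem 1).
- We find the exact asymptotic volume of the output set for two softmax branches, and for any order when the last branch is wide (Theorem 2).
- We bound the range from both sides, in every format, by the two cardinality thresholds of Fei et al. The upper bound is asymptotically attained at high order (Theorem 3).

The upper bounds hold for every architecture, temperature and set size. The constructions use arbitrary equivariant branches, as the original decomposition theorems do. All proofs are in the appendix.

## 2 Related Work

### 2.1 Expressivity of Set Aggregation

Work on sum pooling mainly studies the latent dimension needed for exact or universal representation (Wagstaff et al. 2019; Amir et al. 2023; Syed, Nambiar and Siegel 2026). For unnormalized dot-product aggregation, the number of elements needed is a tensor rank. Maximal rank is at most twice the generic rank (Blekherman and Teitler 2015), and equals $c^2/3+O(c^{3/2})$ for $c\times c\times c$ tensors (Buczyński and Michałek 2026). These results put no constraint on the size of the factors.

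Known limitations of softmax concern low-rank logits (Yang et al. 2018) or bounded logits on growing inputs (Veličković et al. 2025). We make neither assumption. We know of no earlier range or volume bound for two or more softmax branches. With one softmax and all features, Theorem 1 amounts to classical estimates for multilinear forms (Bohnenblust and Hille 1931; Kahane 1985).

### 2.2 Counting and Approximation

Our notion of margin is the fat-shattering of Kearns and Schapire (1994). Counting sign patterns by Warren's theorem follows Alon, Frankl and Rödl (1985). Khavari and Rabusseau (2021) apply it to tensor models of bounded rank, whereas the rank here is unbounded.

We also borrow Count-Min hashing (Cormode and Muthukrishnan 2005), Maurey's sampling argument (Pisier 1981), and the replacement of distributions by short samples, as in Babai and Kimmel (1997). The link between codes and tangent spaces of rank-one tensors is due to Catalisano, Geramita and Gimigliano (2002).

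## 3 The Range of an Aggregation Block

### 3.1 Problem Formulation

Fix an order $n\ge2$ and widths $c_1,\dots,c_n\ge2$, and write $[c]=\{1,\dots,c\}$. Branch $j$ produces a matrix $g^{(j)}\in\mathbb R^{N\times c_j}$ with one row per element. The block outputs the tensor

$$F_z=\sum_{i=1}^N\prod_{j=1}^n g^{(j)}_{i,z_j},\qquad z\in[c_1]\times\dots\times[c_n].$$

We call each index $z$ a *cell*.

**Definition 1 (Output set).** For $1\le k\le n$, let $\mathcal B_k$ be the set of outputs, over all $N$, such that:

- for $j\le k$, every column of $g^{(j)}$ is a probability vector;
- for $j>k$, every entry of $g^{(j)}$ lies in $[-1,1]$.

The first condition describes a set-wise softmax and its limits. The second fixes the scale of the remaining branches. All outputs satisfy $|F_z|\le1$.

We may allow softmax columns to sum to less than one. Indeed, an extra element for each branch can absorb the deficit while vanishing in all other branches.

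**Definition 2 (Range).** The range $\gamma_k(m)$ is the supremum of all $\gamma$ such that, for some set $S$ of $m$ cells, the restriction of $\mathcal B_k$ to $S$ contains a cube $\mu+[-\gamma,\gamma]^S$.

**Definition 3 (Shattering).** A family $\mathcal F\subset\mathbb R^S$ shatters $S$ with margin $\gamma$ if there is $\mu\in\mathbb R^S$ with the following property. For every $\xi\in\{\pm1\}^S$, some $F\in\mathcal F$ has $\xi_z(F_z-\mu_z)\ge\gamma$ for all $z\in S$.

Containing a cube of half-side $\gamma$ implies shattering with margin $\gamma$.

A construction of such a cube represents every invariant function with values in that cube, on sufficiently large sets of distinct elements. One sorts the elements and gives the $i$-th element the $i$-th rows of the factors. This assignment is equivariant, although it need not be continuous.

### 3.2 Two Lemmas

The first lemma shows that a set close to a family with few parameters cannot have a large range. The mean absolute error between $F,G\in\mathbb R^m$ is $\|F-G\|_1/m$.

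**Lemma 1 (Counting).** Let $\Psi:\mathbb R^v\to\mathbb R^m$ be a polynomial map of degree at most $n$, with $v\ge1$. Suppose every point of $\mathcal F\subset\mathbb R^m$ is within mean absolute error $\eta>0$ of the closure of the image of $\Psi$.

(a) There is $\zeta=\zeta(n)\in(0,1)$ such that, if $v\le\zeta m$ and $\mathcal F$ shatters all coordinates with margin $\gamma$, then $\gamma\le80\eta$.

(b) If $v\le(1-\delta)m$ with $0<\delta<1$, and $\mathcal F$ contains a cube of half-side $\gamma$, then $\gamma\le(300n)^{2/\delta}\eta$.

The second lemma is the source of the exact constants.

**Lemma 2 (Volume).** For $\phi_1,\dots,\phi_q\in\mathbb R^d$,

$$d!\,\operatorname{vol}\operatorname{conv}(0,\phi_1,\dots,\phi_q)\le\sum_{|I|=d}|\det(\phi_i)_{i\in I}|\le\Big(\frac1d\sum_i\|\phi_i\|_1\Big)^d.$$

### 3.3 The Range Law

We write $\asymp_n$ and $\lesssim_n$ for relations that hold up to positive factors depending only on $n$.

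**Theorem 1.** Let all widths equal $c$. For $1\le m\le c^n$, put $L=\max\{1,m/c^2\}$. Then

$$\gamma_k(m)\asymp_n\begin{cases}L^{-k}\,\min\{L,\ c^{\,n-k-1}\}^{1/2},&1\le k<n,\\[2pt] L^{1-n}\,\min\{1,\ c/m\},&k=n.\end{cases}$$

The same formula gives the best margin with which $\mathcal B_k$ shatters $m$ cells.

In particular, requiring all the features gives $\gamma_k(c^n)\asymp_n c^{-\omega}$, where

$$\omega=(k-1)(n-1)+\tfrac12\max\{n-k-1,0\}.$$

| Order | $k=1$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|---|
| 2 | 0 | 1 | | | |
| 3 | 1/2 | 2 | 4 | | |
| 4 | 1 | 7/2 | 6 | 9 | |
| 5 | 3/2 | 5 | 17/2 | 12 | 16 |

*Table 1: The exponent $\omega$ with $k$ softmax branches.*

### 3.4 Exact Volume

From now on all branches use softmax, and $c_1\le\dots\le c_n$. Put

$$\Pi=\prod_jc_j,\qquad P=\frac{\Pi}{c_n},\qquad D=1+\sum_j(c_j-1),\qquad E=\frac{\Pi}{D}.$$

Here $P$ is the sufficient cardinality in Theorem 2 of Fei et al. The number $E$ is their necessary cardinality $\Pi/\sum_j c_j$, corrected for the rescaling of factors.

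The *volume radius* $\operatorname{vol}(\mathcal B_n)^{1/\Pi}$ is the side of a cube with the same volume as $\mathcal B_n$. It bounds the geometric mean of the sides of every box in $\mathcal B_n$, whatever its orientation.

**Theorem 2.**

(a) For fixed $c_1,\dots,c_{n-1}$,

$$\lim_{c_n\to\infty}\operatorname{vol}(\mathcal B_n)^{1/\Pi}=P^{2-n}(P!)^{-1/P}.$$

(b) For $n=2$ and widths $s\le t$, uniformly in $t$,

$$\operatorname{vol}(\mathcal B_2)^{1/(st)}=\frac es\big(1+O(s^{-1/16})\big).$$

Both values are attained asymptotically with $P+1$ elements. Thus further elements do not improve the leading constant.

### 3.5 High-Order Blocks

The constants in Theorem 1 depend on $n$, so it does not describe formats such as $2\times\dots\times2$. The next theorem does.

**Theorem 3.** There is an absolute constant $C$ such that, in every format,

$$\tfrac12P^{1-n}\le\gamma_n(\Pi)\le e^{C\sqrt{n\log n}}\,E^{1-n}.$$

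If all widths equal a fixed prime power $c$, then as $n\to\infty$,

$$\gamma_n(c^n)^{1/(n-1)}=(1+o(1))\,\frac{n(c-1)+1}{c^n}.$$

Since $E\ge P/n$, the first statement gives $\gamma_n(\Pi)\asymp_nP^{1-n}$ for arbitrary widths. The second shows that $E$, rather than $P$, is the correct threshold at high order.

### 3.6 Further Discussion

**Features at fixed resolution.** Fix a sufficiently small margin. A block with softmax on every branch then shatters only $\Theta(c)$ cells. With between one and $n-1$ softmax branches, it shatters $\Theta(c^2)$ cells. Raising the order changes neither rate.

**Choice of factorization.** For a fixed product $st$, the square factorization has the fewest parameters. By Theorem 2(b), it also has asymptotically the smallest output volume when both branches use softmax.

**Rescaling.** A later layer can amplify small outputs, but it amplifies any additive error in them as well. The range measures the least gain that a block needs and the most error that it tolerates.

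## 4 Conclusion

The small values observed with several softmax branches are unavoidable when the features are required to be independent. We have determined this loss at every feature count for equal widths, and have found sharp constants in three limits. The volume constant for equal widths and fixed $n\ge3$ remains open. So does the high-order limit when $c$ is not a prime power.

## Appendix: Theoretical Analysis

We use three published results.

- **(W)** If $\ell\ge v$, then $\ell$ real polynomials of degree at most $n$ in $v$ variables take at most $(8en\ell/v)^v$ sign vectors in $\{-,0,+\}^\ell$ (Warren 1968; this form is in Alon 1995).
- **(S)** There are absolute constants $\Lambda\in\mathbb N$ and $\kappa>0$ with the following property. For each $h$ there are $\Lambda h$ vectors $\phi\in\{\pm1\}^h$ such that the average of $|\langle\phi,y\rangle|$ over them is at least $\kappa\|y\|_2$, for all $y\in\mathbb R^h$ (Schechtman 1981).
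- **(KP)** For a fixed prime power $c$, there are codes in $[c]^n$ of covering radius one and size $(1+o(1))c^n/(n(c-1)+1)$ (Kabatyanskii and Panchenko 1988).

For a softmax branch, write $\sigma_i^{(j)}=\sum_ag^{(j)}_{i,a}$ for the row sums. Then $\sum_i\sigma_i^{(j)}\le c_j$.

### A.1 Proof of Lemma 1

In each coordinate of the cube, place $Q\ge2$ equally spaced levels, including both endpoints. Place $Q-1$ thresholds halfway between consecutive levels. For each word in $[Q]^m$, choose a point of $\mathcal F$ at those levels. In case (a), take $Q=2$ and use the shattering points instead.

Approximate each chosen point by some $\Psi(\theta)$ with mean absolute error at most $2\eta$. Let $0<\epsilon<1$ and suppose $\gamma>2Q\eta/\epsilon$. Then fewer than $\epsilon m$ coordinates have error at least $\gamma/(Q-1)$. In all other coordinates, comparing $\Psi(\theta)$ with the thresholds recovers the level.

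The word is therefore determined by these comparisons, the set of exceptional coordinates, and its letters there. By (W),

$$Q^m\le(8enmQ/v)^v\binom m{\le\epsilon m}Q^{\epsilon m}.\tag{1}$$

For (a), take $\epsilon=1/20$. The last two factors have product at most $2^{m/2}$. The first is at most $(16en/\zeta)^{\zeta m}$, which is below $2^{m/2}$ for small $\zeta$. This contradicts (1), so $\gamma\le80\eta$.

For (b), take $\epsilon=\delta/2$. Both $(m/v)^v$ and the binomial sum are at most $2^m$, so (1) gives $Q^{\delta/2}\le32en$. This fails for $Q=\lfloor(90n)^{2/\delta}\rfloor+1$. Hence $\gamma\le4Q\eta/\delta\le(300n)^{2/\delta}\eta$. ∎

### A.2 Proof of Lemma 2

Write a point of the convex hull as $\sum_i x_i\phi_i$ with $x\ge0$ and $\sum_i x_i$ minimal. A basic optimal solution uses linearly independent vectors and has $\sum_i x_i\le1$. So, up to a null set, the hull is covered by the simplices $\operatorname{conv}(0,(\phi_i)_{i\in I})$ with $|I|=d$. This proves the first inequality.

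Expanding the determinants bounds their sum by $\prod_{z=1}^d\sum_i|\phi_{i,z}|$. The AM–GM inequality gives the second. ∎

### A.3 Proof of Theorem 1

***Sufficiency.*** For $1\le q\le c^{\ell-1}$, let $X(\ell,q)$ be a union of $q$ cosets of the diagonal in $(\mathbb Z/c)^\ell$, identified with $[c]^\ell$. It has $qc$ members, and each symbol occurs exactly $q$ times in each position.

*Case $k=n$.* Take $q=\lceil L\rceil\le c^{n-2}$, and use $X(n-1,q)$ as the set of elements. For $j<n$, put $g^{(j)}_{x,a}=\mathbf 1[x_j=a]/q$.

Select $M=\lceil m/c\rceil\le qc$ elements. Put $g^{(n)}_{x,b}=u_{x,b}/M$ on these, with $u_{x,b}\in[0,1]$, and zero on the others. Then $F_{x,b}=q^{1-n}u_{x,b}/M$ on $Mc\ge m$ cells. Hence $\gamma_n(m)\ge q^{1-n}/(2M)$, as required.

*Case $k<n$.* Put $p=n-k-1$. If $p\ge1$, let $h=\min\{c,\lceil L^{1/p}\rceil\}$ and $r=h^p$. If $p=0$, let $r=1$. Put $q=\lceil L/r\rceil$. Then

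$$r\asymp_n\min\{L,c^p\},\qquad L\le qr\lesssim_nL,\qquad q\le c^{k-1}.$$

Take all $p$-fold tensor products of the vectors in (S). This gives a family $\Omega\subset\mathbb R^r$ of size $\Lambda^pr$. For $p=0$, it is the single scalar 1. Applying (S) one factor at a time, with Minkowski's inequality between the steps, gives

$$\sum_{\phi\in\Omega}|\langle\phi,y\rangle|\ge\kappa^p|\Omega|\,\|y\|_2.$$

The left side is the support function of $\{\sum_\phi u_\phi\phi:|u_\phi|\le1\}$. This set therefore contains the Euclidean ball of radius $\kappa^p|\Omega|$, and so contains a cube of half-side $\kappa^p|\Omega|/\sqrt r$.

Use the elements $(x,\phi)\in X(k,q)\times\Omega$, with the following branches:

- for $j\le k$, the entry in column $a$ is $\mathbf 1[x_j=a]/(q|\Omega|)$;
- the next $p$ branches carry the factors of $\phi$, padded with zeros;
- the last branch has free entries $u_{x,\phi,b}\in[-1,1]$.

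On $X(k,q)\times[h]^p\times[c]$, which has $qrc^2\ge m$ cells,

$$F_{x,y,b}=(q|\Omega|)^{-k}\sum_\phi\phi(y)\,u_{x,\phi,b}.$$

Different pairs $(x,b)$ use different free entries. We obtain a cube of half-side

$$(q|\Omega|)^{-k}\kappa^p|\Omega|/\sqrt r\ \asymp_n\ L^{-k}\sqrt r.$$

***Necessity.*** Suppose $\mathcal B_k$ shatters a set $S$ of $m$ cells with margin $\gamma$. Put $M=\lfloor\zeta m/(2n^2c)\rfloor$.

If $M=0$, or if $k<n$ and $m\le c^2$, the claimed bound is of constant order and follows from $\gamma\le1$. Otherwise $M\asymp_nm/c$, and a sum of $nM$ rank-one tensors has at most $\zeta m/2$ parameters. We approximate each output on $S$ and apply Lemma 1(a).

*Case $k=n$ and $m\le c^2$.* Hash the elements independently and uniformly into $M$ buckets. In each branch, add the rows within each bucket. The resulting output $\tilde F$ has rank at most $M$.

Draw one element independently from column $z_j$ of each branch $j$. Then $\tilde F_z-F_z$ is the probability that the draws share a bucket without all being equal. It is nonnegative, and its expectation over the hash is at most $1/M$. So some hash has mean absolute error at most $1/M$ on $S$, and $\gamma\lesssim_nc/m$.

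*The remaining cases, where $m>c^2$.* Here $c/M\asymp_n1/L$. Call an element *popular* if $\sigma_i^{(j)}>c/M$ for some $j\le k$. There are at most $nM$ popular elements, and we keep their contribution exactly.

Let $T$ be the contribution of the other elements. For $x\in[c]^k$, put

$$\nu_x=\sum_{i\text{ not popular}}\ \prod_{j\le k}g^{(j)}_{i,x_j}.$$

Bounding branches $2,\dots,k$ by their row sums gives

$$\nu_x\le(c/M)^{k-1},\qquad\sum_x\nu_x\le c\,(c/M)^{k-1}.\tag{2}$$

If $k=n$, then $T_x=\nu_x$. Discarding $T$ costs mean absolute error at most $(c/m)(c/M)^{n-1}\asymp_nL^{1-n}c/m$, as required.

Now let $k<n$. Let $S_x$ be the set of cells of $S$ whose first $k$ indices are $x$, and put $r_x=\lfloor\zeta|S_x|/(2nc)\rfloor$.

The slice $T_{x,\cdot}$ is $\nu_x$ times a convex combination of rank-one tensors with entries in $[-1,1]$. Replace this combination by the average of $r_x$ independent samples from it, or by zero if $r_x=0$. The expected absolute error in each cell of $S_x$ is at most

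$$\nu_x\sqrt{2/(r_x+1)}\lesssim_n\nu_x\sqrt{c/|S_x|}.$$

The samples use at most $nc\sum_xr_x\le\zeta m/2$ further parameters. The numbers $r_x$ depend only on $S$, so all our approximations lie in the image of one polynomial map. Some choice of samples has mean absolute error

$$\eta\lesssim_n\frac{\sqrt c}{m}\sum_x\nu_x\sqrt{|S_x|}.$$

We bound this sum in two ways. Using $|S_x|\le c^{n-k}$ and (2) gives $\eta\lesssim_nL^{-k}c^{(n-k-1)/2}$. Using Cauchy–Schwarz and $\sum_x\nu_x^2\le c(c/M)^{2k-2}$ gives $\eta\lesssim_nL^{-k+1/2}$. Lemma 1(a) completes the proof. ∎

### A.4 Proof of Theorem 2

Fix the first $n-1$ branches. Let $\phi_i\in\mathbb R^P$ be the tensor product of their $i$-th rows, and put $K=\operatorname{conv}(0,(\phi_i)_i)$. As the last branch varies, the outputs fill $K^{c_n}$. Put $V=P^{(2-n)P}/P!$.

***Sufficiency.*** Use the elements $x\in[c_1]\times\dots\times[c_{n-1}]$, with $g^{(j)}_{x,a}=\mathbf 1[x_j=a]\,c_j/P$. Then $\phi_x=P^{2-n}e_x$, so $K$ is a simplex of volume $V$. This gives the lower bound in (a), and, by Stirling's formula, in (b).

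***Necessity in (a).*** We first show that $\operatorname{vol}K\le V$ for every choice of branches. Put

$$w_i=\frac1{n-1}\sum_{j<n}\frac{\sigma_i^{(j)}}{c_j},$$

and discard the elements with $w_i=0$. Then $\sum_i w_i\le1$, and AM–GM gives $\|\phi_i\|_1\le Pw_i^{n-1}$.

The vectors $\psi_i=\phi_i/w_i^{n-2}$ therefore satisfy $\sum_i\|\psi_i\|_1\le P$. Also $\prod_{i\in I}w_i\le P^{-P}$ whenever $|I|=P$. By Lemma 2,

$$P!\operatorname{vol}K\le\sum_{|I|=P}\Big(\prod_{i\in I}w_i\Big)^{n-2}|\det(\psi_i)_{i\in I}|\le P^{(2-n)P}.$$

All the bodies $K$ lie in $[0,1]^P$, so they form a totally bounded family in the Hausdorff metric. Given $0<\epsilon<1$, choose $J$ of them whose $\epsilon$-neighborhoods contain all the others, with $J$ independent of $c_n$. By Steiner's formula, each neighborhood has volume at most $V+O_P(\epsilon)$. Hence

$$\operatorname{vol}\mathcal B_n\le J\,(V+O_P(\epsilon))^{c_n}.$$

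Let $c_n\to\infty$, and then $\epsilon\to0$.

***Necessity in (b).*** Write $F=A^TB$, and put $d=st$ and $r=\lceil s^{3/4}\rceil$. For matrices, $\|\cdot\|_1$ denotes the sum of the absolute values of the entries.

Delete every element whose row in $A$ has sum at most $s^{-2}$. This changes each entry of $F$ by at most $s^{-2}$. It leaves at most $s^3$ rows, and we pad with zero rows to exactly $s^3$.

Call a nonnegative matrix *quantized* if its entries are multiples of $1/r$ and its column sums are at most one. Each column has at most $(s^3+1)^r$ possible values. Round down to write $A=A_0+A_1$ and $B=B_0+B_1$, where $A_0,B_0$ are quantized and $A_1,B_1$ have entries in $[0,1/r)$.

From each column of $A_1$ and $B_1$, draw $r$ independent rows, with the entries as probabilities. A draw returns nothing with the remaining probability. The empirical frequencies form quantized matrices $\tilde A$ and $\tilde B$.

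For columns $a$ of $A_1$ and $b$ of $B_1$, the estimate $\langle\tilde a,\tilde b\rangle$ of $\langle a,b\rangle$ is unbiased. It is an average of $r^2$ collision indicators, and only pairs of indicators that share a draw are correlated. Its variance is thus at most

$$r^{-2}\sum_ia_ib_i+r^{-1}\sum_i(a_i^2b_i+a_ib_i^2)\le3r^{-3}.$$

So for some choice of samples, the total mean absolute error, including the deletion, is at most $\eta=3s^{-9/8}$.

Put $\alpha=\|A_0\|_1/s$ and $\beta=\|B_0\|_1/t$. We have shown that

$$F\in A_0^TB_0+\tilde A^T\tilde B+K_1+K_2+K_3,$$

where

$$\begin{aligned}K_1&=\{A_0^TB':B'\ge0,\ \|B'\|_1\le(1-\beta)t\},\\K_2&=\{A'^TB_0:A'\ge0,\ \|A'\|_1\le(1-\alpha)s\},\\K_3&=\{G:\|G\|_1\le\eta d\}.\end{aligned}$$

Each $K_u$ is the convex hull of $0$ and finitely many vectors. For $K_1$ and $K_2$, these come from matrices $B'$ and $A'$ with one nonzero entry. Their total $\ell_1$ norms $W_u$ satisfy

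$$\frac{W_1}{d^2}=\frac{\alpha(1-\beta)}s,\qquad\frac{W_2}{d^2}=\frac{\beta(1-\alpha)}t,\qquad\frac{W_3}{d^2}=2\eta.$$

Choose weights $\theta_u$ proportional to $\sqrt{W_u}$ and summing to one, omitting any zero terms. Then $K_1+K_2+K_3$ lies in the convex hull of the sets $K_u/\theta_u$. The generators of this hull have total norm $(\sum_u\sqrt{W_u})^2$. Lemma 2, with $d!\ge(d/e)^d$ and $t\ge s$, gives

$$\operatorname{vol}(K_1+K_2+K_3)^{1/d}\le\frac es\Big(\sqrt{\alpha(1-\beta)}+\sqrt{\beta(1-\alpha)}+\sqrt6\,s^{-1/16}\Big)^2.$$

By Cauchy–Schwarz, the first two terms in parentheses sum to at most one.

Finally, there are at most $(s^3+1)^{2r(s+t)}$ quadruples $(A_0,B_0,\tilde A,\tilde B)$. The $d$-th root of this number is $1+O(s^{-1/4}\log s)$. Summing the volumes proves (b). ∎

### A.5 Proof of Theorem 3

***Necessity.*** Put $w_i=\frac1n\sum_j\sigma_i^{(j)}/c_j$, so that $\sum_i w_i\le1$. By AM–GM, the tensor contributed by element $i$ has mean entry at most $w_i^n$.

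Let $\delta=\min\{1/2,\sqrt{\log n/n}\}$ and $M=\lfloor(1-\delta)E\rfloor$. Keep the $M$ elements with the largest $w_i$. Every other element has $w_i\le1/(M+1)$, so discarding them all costs mean absolute error at most

$$\eta=((1-\delta)E)^{1-n}.$$

Tensors of the form $y_1\otimes(1,y_2)\otimes\dots\otimes(1,y_n)$ have $D$ parameters and are dense among rank-one tensors. So Lemma 1(b) applies with $v=MD\le(1-\delta)\Pi$, and gives

$$\gamma_n(\Pi)\le(300n)^{2/\delta}(1-\delta)^{1-n}E^{1-n}\le e^{C\sqrt{n\log n}}E^{1-n}.$$

If $M=0$, then $\eta>1$ and the bound is trivial.

***Sufficiency.*** The simplex constructed in A.4 contains $[0,P^{1-n}]^P$. This gives the lower bound in every format.

Now fix a prime power $c$. Take a code $\mathcal C$ from (KP), of size $R=(1+o(1))E$. Let $R_{j,a}$ be the number of codewords whose $j$-th symbol is $a$. The code covers the $c^{n-1}$ words with that symbol, so $c^{n-1}\le R_{j,a}D+R$. Hence $R_{j,a}\ge(1-o(1))E/c$. Since $\sum_aR_{j,a}=R$, we obtain, uniformly in $j$ and $a$,

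$$R_{j,a}=(1+o(1))E/c.$$

Assign to each cell $y$ a codeword $\pi(y)$ at Hamming distance at most one, with $\pi(z)=z$ for codewords. Put $\theta=1/(20D^2)$, and give each cell a parameter $u_y\in[0,\theta]$. For $z\in\mathcal C$, define

$$v_{z,j}=e_{z_j}+\sum_yu_y\,e_{y_j},$$

where the sum runs over the cells $y$ with $\pi(y)=z$ and $y_j\ne z_j$. Put

$$G(u)=\sum_{z\in\mathcal C}(1+u_z)\,v_{z,1}\otimes\dots\otimes v_{z,n}.$$

Consider the contribution of a codeword $z$ to a cell $y$ at distance $h$ from it.

- If $h=0$, it is $1+u_y$.
- If $h=1$, it is $(1+u_z)u_y$ when $\pi(y)=z$, and zero otherwise.
- If $h\ge2$, it is at most $2\theta^h$, and there are at most $D^h$ such codewords.

Therefore

$$G_y(u)=\mathbf 1[y\in\mathcal C]+u_y+\rho_y(u),\qquad0\le\rho_y(u)\le5(D\theta)^2=\theta/4.$$

For each $\tau\in[\theta/2,3\theta/4]^\Pi$, the map $u\mapsto\tau-\rho(u)$ sends $[0,\theta]^\Pi$ into itself. By Brouwer's theorem it has a fixed point. So the image of $G$ contains a cube of half-side $\theta/8$.

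Use the codewords as elements, and absorb $1+u_z$ into the first branch. Every column sum is at most

$$Z=(1+\theta)\big(\max_{j,a}R_{j,a}+\theta R\big)=(1+o(1))E/c.$$

Dividing each branch by $Z$ gives

$$\gamma_n(c^n)\ge Z^{-n}\theta/8=e^{-o(n)}E^{1-n}.$$

Together with the upper bound, this proves the limit. ∎

### A.6 Strictly Positive Weights

Finite logits produce strictly positive softmax weights. The upper bounds cover this case directly. For the lower bounds, mix every softmax column with an arbitrarily small amount of the uniform distribution.

The constructions in A.3 and A.4 are affine in the last branch. Their images are convex and move arbitrarily little in the Hausdorff metric, so their volumes and inscribed cubes are preserved in the limit. The fixed-point argument in A.5 has slack $\theta/4$ on both sides and also survives. Thus all three theorems hold for softmax with finite logits.
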